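# Spatially Coupled Sparse Regression Codes: The Optimal Trade-off Between Rate and Error Floor under State Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse regression codes can approach the capacity of the Gaussian channel through power allocation or through spatial coupling. Both are described by a base matrix. We determine how good a base matrix can be, as judged by the state evolution of Approximate Message Passing (AMP), at fixed signal-to-noise ratio and with section size $M\to\infty$. For $N$ equal row blocks, any number of column blocks, and every $a>0$, we find the exact supremum of the rates at which the predicted error is at most $M^{-a+o(1)}$. Up to the largest exponent $a^*$ compatible with capacity, the optimal gap to capacity is exactly $1/N$ times that of the best power allocation. Two non-zero entries per column suffice to approach it. With unequal row blocks, the optimal gap is exponentially small in $N$ for fixed $a<a^*$, with an explicit base, and has order $N^{-2}$ for $a=a^*$. Over all base matrices, the optimal gap after $T$ iterations has order $1/((a^*-a)T+T^{2/3})$ for $0<a\le a^*$. The converse bounds concern state evolution. The constructions are also shown to reach their section error rates, with high probability, under an explicit polynomial-time decoder.

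## I. Introduction

The additive white Gaussian noise channel adds an independent Gaussian variable to each input symbol. We scale the noise to have unit variance. The average power constraint $P$ is then also the signal-to-noise ratio, and the capacity is $\mathcal C=\frac12\ln(1+P)$ nats.

A sparse regression code (SPARC), due to Joseph and Barron [1], [2], has codewords $A\beta$. The design matrix $A$ has $n$ rows and $L$ sections of $M$ columns, and the message vector $\beta$ has a single one in each section. The rate is $R=(L\ln M)/n$. We write $\Delta$ for a gap to capacity.

Two standard methods make efficient decoding possible near capacity. *Power allocation* gives different sections different powers [2]–[4]. It needs $O(1/\Delta)$ iterations, but its weakest sections remain unreliable even after all interference has been removed. *Spatial coupling* makes $A$ band-diagonal and can give all sections the same power [5], [6].

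Hsieh, Rush and Venkataramanan [7] treated both methods through a *base matrix* of variances, and found the large-$M$ limit of the state evolution recursion for any base matrix. They applied it to the $(\omega,\Lambda)$ base matrix, which has $\Lambda$ columns with $\omega$ equal non-zero entries each. Their guarantee at gap $\Delta$ uses width $\omega$ of order $\Delta^{-1}$, and of order $\Delta^{-2}$ row blocks and iterations. Their simulations show the error rate falling more steeply with coupling than with power allocation as the rate is lowered.

It was later proved that AMP follows state evolution for a small perturbation of this matrix [8]. Guo, Liang and Han [9] computed the exact asymptotic threshold of the $(\omega,\Lambda)$ matrix, and improved on it by varying the power from column to column. For other coupled systems, non-uniform coupling profiles and termination costs are studied in [10], [11].

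Here we optimize over all base matrices. Rate alone is not a useful objective, since one row already suffices to approach capacity. We therefore also prescribe the *error floor*, the power of $M$ at which the final error decays.

### A. Structure of the paper and main contributions

Section II defines the problem. An error floor is written as $M^{-E(\theta)}$, where $E$ is the exponent of orthogonal signalling and $\theta>1$. Capacity can be approached only if $\theta\le\theta^*:=P/(2\mathcal C)$. Section III reduces the design of a base matrix to the choice of a monotone path.

Section IV solves the problem for $N$ equal row blocks, for every $N$ and $\theta$ (Theorem 1). For $\theta\le\theta^*$, the optimal rate under state evolution is
$$
\mathcal C-\frac{\ln\theta-1+1/\theta}{2N}.
$$
Coupling width two is enough. We also obtain the exact optimum when all sections have the same power.

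Section V finds the optimal gap, up to constant factors, for $N$ unequal row blocks (Theorem 2) and for $T$ iterations (Theorem 3). For each fixed $\theta<\theta^*$, one base matrix has width two, $O(\log(1/\Delta))$ unequal row blocks, and decodes in $O(1/\Delta)$ iterations. At $\theta=\theta^*$, of order $\Delta^{-1/2}$ row blocks and $\Delta^{-3/2}$ iterations are necessary and sufficient.

Section VI analyzes a decoder for these codes, and Section VII gives numerical values.

Like the results of [7], Theorems 1–3 are statements about state evolution as $M\to\infty$. Their converse parts allow the base matrix to depend on $M$. They are not bounds on all decoders.

*Notation:* Put $S=1+P$ and $[k]=\{1,\dots,k\}$. Functions, quotients and inequalities act on vectors coordinatewise. We write $f\lesssim g$ if $f$ is at most a constant times $g$, and $f\asymp g$ if also $g\lesssim f$. Constants depend only on $P$ unless stated otherwise.

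## II. Code construction and state evolution

**Definition 1.** A *base matrix* is a non-negative $N\times K$ matrix $W$, together with positive row weights $\mu_r$ and column weights $\pi_c$, each summing to one. For $x\in\mathbb R^N$ write $\langle x\rangle=\sum_r\mu_rx_r$. The columns $W_c$ must satisfy the power constraint $\sum_c\pi_c\langle W_c\rangle\le P$. The matrix has *width two* if each column is supported on at most two adjacent rows.

Row block $r$ of $A$ has $\mu_rn$ rows, and column block $c$ has $\pi_cL$ sections. The entries of $A$ are independent, with law $\mathcal N(0,W_{rc}/L)$ in block $(r,c)$. Equal weights give the construction of [7], and $N=1$ gives power allocation. Unequal row blocks appear in the seeded matrices of [12].

Suppose that a uniformly random standard basis vector of $\mathbb R^M$ is observed in white Gaussian noise of variance $1/(2\gamma\ln M)$. Let $\mathrm{mmse}_M(\gamma)$ be the minimum mean squared error, and $p_M(\gamma)$ the minimum error probability. Both are non-increasing in $\gamma$. State evolution [7, Sec. IV] starts from $\psi_c^0=1$ and computes
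$$
\phi^t=\mathbf 1+\sum_c\pi_c\psi_c^tW_c,\qquad
\psi_c^{t+1}=\mathrm{mmse}_M\!\left(\frac{\langle W_c/\phi^t\rangle}{2R}\right).\tag{1}
$$
It predicts the normalized error $\mathrm{mse}^t=\sum_c\pi_c\psi_c^t$ for the AMP decoder. By induction, $\psi_c^t$ is non-increasing in $t$ and non-decreasing in $R$.

The classical analysis of orthogonal signals [13, Sec. 8.2] gives
$$
p_M(\gamma)\to1\quad(\gamma<1),\qquad p_M(\gamma)=M^{-E(\gamma)+o(1)}\quad(\gamma>1),\tag{2}
$$
where
$$
E(\gamma)=\begin{cases}(\sqrt\gamma-1)^2,&1\le\gamma\le4,\\ \gamma/2-1,&\gamma\ge4.\end{cases}
$$
Given a posterior vector $\rho$, the conditional squared error is $1-\|\rho\|_2^2$ and the conditional error probability is $1-\|\rho\|_\infty$. Since $\|\rho\|_\infty^2\le\|\rho\|_2^2\le\|\rho\|_\infty$, we have $p_M\le\mathrm{mmse}_M\le\min\{1,2p_M\}$. Thus (2) also holds for $\mathrm{mmse}_M$.

**Definition 2.** Let $\theta>1$. A sequence of base matrices indexed by $M$, with iteration counts $t_M$, *achieves* $(R,\theta)$ if $\mathrm{mse}^{t_M}\le M^{-E(\theta)+o(1)}$ as $M\to\infty$. The supremum of such rates $R$ is denoted by

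- $R_N(\theta)$, if the matrices have $N$ rows of equal weight;
- $R_N^{\rm w}(\theta)$, if they have at most $N$ rows of arbitrary weights;
- $R_T^{\rm it}(\theta)$, if they are arbitrary and $t_M=T$.

The number of columns is unrestricted, and so is $t_M$ in the first two cases.

## III. Base matrices as monotone paths

Fix $\theta>1$ and row weights $\mu$.

**Definition 3.** A *path* with $K$ steps is a sequence $\mathbf 1=x^0\le x^1\le\dots\le x^K=b$ in $\mathbb R^N$ with $\langle b\rangle\le S$. Its *polygon* is the curve joining these points by line segments. Its *value* is $V=\sum_kv_k$, where
$$
2v_k=\min\left\{\left\langle\frac{x^k-x^{k-1}}{x^k}\right\rangle,\ \frac{\langle x^k-x^{k-1}\rangle}{\theta}\right\}.\tag{3}
$$

A path lists the residual variances $\phi^t$ backwards from the end of decoding. The first term in (3) limits the rate that one iteration can decode. The second limits the rate that the same sections can carry while meeting the error floor.

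**Lemma 1.**

1. Given a path with $K$ steps and value $V>R$, there is a fixed base matrix with the same row weights that achieves $(R,\theta)$ in $K+1$ iterations. Its columns are proportional to the non-zero steps.
2. Suppose that a sequence achieves $(R,\theta)$, and let $R'<R$. For all large $M$ there is a path with $t_M$ steps, the row weights of the $M$th matrix, and value at least $R'$. If all columns satisfy $\langle W_c\rangle\ge2R\theta$, it is enough to assume $\mathrm{mse}^{t_M}\to0$.

*Proof.* 1) Discard the zero steps. Set $\pi_k=v_k/V$ and $W_k=(x^k-x^{k-1})/\pi_k$. The power constraint holds, and (3) gives, for every $k$,
$$
\langle W_k/x^k\rangle>2R,\qquad\langle W_k\rangle>2R\theta,\qquad\text{where } x^k=\mathbf 1+\sum_{c\le k}\pi_cW_c.\tag{4}
$$
We show by induction on $t\le K$ that $\psi_k^t\to0$ as $M\to\infty$ for all $k>K-t$. This is vacuous for $t=0$. If it holds for $t<K$, then $\limsup_M\phi^t\le x^{K-t}\le x^k$ for $k\ge K-t$. By (2) and (4), $\psi_k^{t+1}\to0$ for these $k$.

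Hence $\phi^K\to\mathbf 1$. The second inequality in (4) now gives $\psi_k^{K+1}\le M^{-E(\theta)}$ for all $k$ and large $M$.

2) Take $\delta>0$ with $(1-\delta)\theta>1$. Let $G$ be the set of columns with
$$
\psi_c^{t_M}<1-\delta\quad\text{and}\quad\langle W_c\rangle\ge2R\theta(1-\delta).
$$
The columns violating the first condition have weight at most $\mathrm{mse}^{t_M}/(1-\delta)\to0$. Since $\phi^t\ge\mathbf 1$, a column violating the second has $\psi_c^{t_M}\ge\mathrm{mmse}_M((1-\delta)\theta)$. The weight of these columns also tends to zero, by (2) and because $E$ is strictly increasing. Under the alternative assumption there are no such columns. Thus $\pi(G)\to1$.

Define
$$
G_t=\{c\in G:\psi_c^t\ge1-\delta\},\qquad z^t=\mathbf 1+\sum_{c\in G_t}\pi_cW_c.
$$
The sets $G_t$ decrease from $G_0=G$ to $G_{t_M}=\emptyset$, and $\phi^t\ge(1-\delta)z^t$. For large $M$ we have $\mathrm{mmse}_M(1-\delta)\ge1-\delta$. Each $c\in G_t\setminus G_{t+1}$ then satisfies
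$$
\langle W_c/z^t\rangle\ge(1-\delta)\langle W_c/\phi^t\rangle\ge2R(1-\delta)^2.
$$
The path $z^{t_M},\dots,z^0$ therefore has value at least $R(1-\delta)^2\pi(G)$. Choose $\delta$ small. ∎

**Remark 1.** The inequalities in (4) are strict. They survive if we move the weights to nearby rationals and rescale $W$ to restore the power constraint. Repeating columns then makes the column weights equal, as in [7], without changing the rows, the width or the number of iterations.

By (3), every path has $V\le P/(2\theta)$. This is why capacity requires $\theta\le\theta^*$.

### A. A potential function

Define
$$
U(x)=\ln x-\frac{x-1}{\theta},\qquad\Phi(x)=\langle U(x)\rangle,\qquad h=U(\theta)=\ln\theta-1+\frac1\theta.
$$
The function $U$ plays the part of the potentials in [6], [14], with the error floor setting its slope. It is concave. It rises from $0$ to $h$ on $[1,\theta]$, and then decreases to $-\infty$, crossing zero at a point $\xi=\xi(\theta)$.

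Since $\theta=(\xi-1)/\ln\xi$, the point $\xi$ increases with $\theta$, and $\xi(\theta^*)=S$. In particular, $1<\theta^*<S$.

Let $g(d)=d-1+e^{-d}$, so that $e^{-d}d^2/2\le g(d)\le d^2/2$ for $d\ge0$. For step $k$ of a path, put $e_k=\langle g(\ln(x^k/x^{k-1}))\rangle$.

**Lemma 2.** Every path satisfies
$$
2V=\langle\ln b\rangle-\sum_k\max\{e_k,\ \Phi(x^k)-\Phi(x^{k-1})\}.\tag{5}
$$
Moreover, for every point $z$ of its polygon,
$$
2V\le\langle\ln b\rangle-\Phi(z).\tag{6}
$$

*Proof.* Subtracting the two terms in (3) from $\langle\ln(x^k/x^{k-1})\rangle$ gives $e_k$ and $\Phi(x^k)-\Phi(x^{k-1})$, respectively. Summing over $k$ proves (5).

Let $z=(1-\alpha)x^{k-1}+\alpha x^k$ with $\alpha\in[0,1]$. Bounding the minimum in (3) by a convex combination gives
$$
2v_k\le\frac{\langle z-x^{k-1}\rangle}{\theta}+\left\langle\frac{x^k-z}{x^k}\right\rangle.
$$
Bound the earlier steps by the second term in (3), and the later steps by the first. Using $1-1/x\le\ln x$, we obtain $2V\le\langle z-\mathbf 1\rangle/\theta+\langle\ln(b/z)\rangle$. This is (6). ∎

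### B. The relay construction

By (5), every increase of $\Phi$ costs rate. With one row, the whole climb to height $h$ is paid for. With several rows, one can climb while its neighbour descends, so that only the first climb is paid for. Fronts that move at constant energy are also used to remove pinning in lattice field theories [15].

**Lemma 3.** Let $b_1,\dots,b_N\ge\theta$ satisfy $\langle b\rangle\le S$ and
$$
\mu_{r+1}h\le\mu_r\,(h-U(b_r)),\qquad r<N.\tag{7}
$$
For any positive integers $k_1,\dots,k_N$, there is a path with at most $1+\sum_rk_r$ steps, each changing at most two adjacent coordinates, such that
$$
2V\ge\langle\ln b\rangle-\mu_1h-\sum_r\frac{\mu_r(\ln b_r)^2}{2k_r}.\tag{8}
$$

*Proof.* Define a continuous monotone *relay curve* from $\mathbf 1$ to $b$ in stages.

In stage $0$, raise $x_1$ from $1$ to $\theta$. In stage $r\in[N-1]$, raise $x_r$ from $\theta$ to $b_r$, and determine $x_{r+1}\in[1,\theta]$ by
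$$
\mu_{r+1}U(x_{r+1})=\min\{\mu_{r+1}h,\ \mu_r(h-U(x_r))\}.
$$
By (7), $x_{r+1}$ rises from $1$ to $\theta$ during this stage. In stage $N$, raise $x_N$ from $\theta$ to $b_N$. The potential $\Phi$ increases by $\mu_1h$ in stage $0$, and is non-increasing afterwards.

Sample the curve at the end of stage $0$, and at the first point where $x_r=b_r^{j/k_r}$, for each $r\in[N]$ and $j\in[k_r]$. The samples include the ends of all stages, so each step lies within one stage. Each step raises $\ln x_r$ by at most $(\ln b_r)/k_r$. Since $g(d)\le d^2/2$, the sum $\sum_ke_k$ is at most the last sum in (8). Now apply (5). ∎

## IV. Optimal base matrices with equal row blocks

Let $\theta_N\in(\theta^*,S]$ be the unique solution of $(N-1)\xi(\theta)+\theta=NS$.

**Theorem 1.** For all $P>0$, $N\ge1$ and $\theta>1$,
$$
R_N(\theta)=\begin{cases}
\mathcal C-\dfrac{h}{2N},&\theta\le\theta^*,\\[2mm]
\dfrac{P}{2\theta}-\dfrac{h-U(\zeta)}{2N},&\theta^*\le\theta\le\theta_N,\\[2mm]
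\dfrac{P}{2\theta},&\theta\ge\theta_N,
\end{cases}\tag{9}
$$
where $\zeta=NS-(N-1)\xi$. Every smaller positive rate is achieved by a fixed base matrix of width two in a fixed number of iterations.

Call a base matrix *equal-power* if $\langle W_c\rangle=P$ for all $c$. The $(\omega,\Lambda)$ matrices have this property. It is also the constraint used when the sections belong to different users [16].

**Corollary 1.** Among sequences of equal-power base matrices with $N$ equal row blocks, the supremum of the rates at which $\mathrm{mse}^{t_M}\to0$ for some $t_M$ is $P/(2\theta_N)$. Width two suffices.

**Remark 2.** As $\theta\downarrow1$, we have $h/2\sim E(\theta)$. For fixed $N$ and $\Delta\to0$, the best error floor exponent at gap $\Delta$ is therefore $(1+o(1))N\Delta$. In this sense, $N$ row blocks make the error curve near capacity $N$ times as steep as power allocation can.

For $N=1$, the construction gives an exponentially decaying allocation with a flat tail. This is the shape proposed in [3], [4], and the theorem shows that it is optimal in the sense of Definition 2.

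**Remark 3.** The asymptotic threshold of the $(\omega,\Lambda)$ matrix, which has $N=\Lambda+\omega-1$ rows, is [9, Theorem 1]
$$
\frac{\Lambda}{2N}\sum_{r=1}^{\omega}\frac1{r+\Lambda\omega/(NP)}.\tag{10}
$$
Its gap to capacity has order $1/\omega+\omega/N$, which is at least of order $N^{-1/2}$. The gap in Corollary 1 has order $1/N$, because $(N-1)(\xi(\theta_N)-S)=S-\theta_N$.

*Proof of Theorem 1.* By Lemma 1, $R_N(\theta)$ is the supremum of the values of paths with $\mu_r=1/N$.

*1) Converse.* The bound $V\le P/(2\theta)$ covers the third case, so let $\theta\le\theta_N$. Adding a step cannot lower the value. We may thus assume that $\langle b\rangle=S$, which gives
$$
\langle\ln b\rangle=P/\theta+\Phi(b).\tag{11}
$$
Since $\theta\le S$, some coordinate reaches $\theta$ along the polygon. At the first such point $z$, all coordinates lie in $[1,\theta]$, so $\Phi(z)\ge h/N$. By (6),
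$$
2V\le\langle\ln b\rangle-h/N.\tag{12}
$$
Jensen's inequality now proves the first case.

In the second case, $\theta\le\zeta\le S\le\xi$. Suppose first that $b_j\le\zeta$ for some $j$. By concavity,
$$
\ln b_r\le\ln\xi+\frac{b_r-\xi}{\xi}\quad(r\ne j),\qquad
\ln b_j\le\ln\zeta+\frac{b_j-\zeta}{\zeta}\le\ln\zeta+\frac{b_j-\zeta}{\xi}.
$$
The linear terms sum to zero. Hence
$$
\langle\ln b\rangle\le\frac{(N-1)\ln\xi+\ln\zeta}{N}=\frac P\theta+\frac{U(\zeta)}N,
$$
and (12) gives the claim.

Otherwise, every $b_r$ exceeds $\zeta$. Let $z$ now be the first point of the polygon at which all coordinates are at least $\theta$. Then $z_j=\theta$ for some $j$. Since $U$ decreases on $[\theta,\infty)$,
$$
\Phi(b)-\Phi(z)\le\frac{U(b_j)-h}{N}\le\frac{U(\zeta)-h}{N}.
$$
Combine this with (6) and (11).

*2) Achievability.* Apply Lemma 3 with $b=(S,\dots,S)$ in the first case, and with $b=(\xi,\dots,\xi,\zeta)$ in the second. Condition (7) holds because $U(b_r)\le0$ for $r<N$. Letting $k_r\to\infty$ in (8) gives (9).

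In the third case, take the relay curve leading to $(\xi,\dots,\xi,\theta)$. The average of this endpoint is at least $S$, and we stop the curve when $\langle x\rangle=S$. The potential increases in stage $0$ and is constant afterwards.

Sample the curve, including the ends of the stages, so finely that $x^k\le(1+\epsilon)x^{k-1}$. Since $\Phi(x^k)\ge\Phi(x^{k-1})$,
$$
(1+\epsilon)\left\langle\frac{x^k-x^{k-1}}{x^k}\right\rangle\ge\left\langle\ln\frac{x^k}{x^{k-1}}\right\rangle\ge\frac{\langle x^k-x^{k-1}\rangle}{\theta}.\tag{13}
$$
Thus $V\ge P/(2\theta(1+\epsilon))$. Let $\epsilon\to0$. ∎

*Proof of Corollary 1.* Use the last path with $\theta=\theta_N$. Set $\pi_k=\langle x^k-x^{k-1}\rangle/P$ and $W_k=(x^k-x^{k-1})/\pi_k$. This matrix is equal-power and has width two. By (13), it satisfies (4) whenever $R<P/(2\theta_N(1+\epsilon))$.

Conversely, suppose that $\mathrm{mse}^{t_M}\to0$ at a rate $R>P/(2\theta_N)$. Lowering $R$, we may assume that $\theta:=P/(2R)$ lies in $(\theta^*,\theta_N)$. Lemma 1 gives paths with values approaching $P/(2\theta)$. This contradicts (9), because $\zeta>\theta$ and so $U(\zeta)<h$. ∎

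**Remark 4.** Width one cannot improve on $R_1(\theta)$. To see this, remove the columns of $G_t\setminus G_{t+1}$ one at a time in the proof of Lemma 1. The lower bound on the value is unchanged, and each step now moves one coordinate. By concavity,
$$
2V\le\sum_r\mu_r\int_1^{b_r}\min\{1/\theta,1/x\}\,dx\le\int_1^S\min\{1/\theta,1/x\}\,dx=2R_1(\theta).
$$

## V. Unequal row blocks and the number of iterations

Throughout this section, $1<\theta\le\theta^*$. Put
$$
u=-U(S)=\frac P\theta-\frac P{\theta^*}\asymp\theta^*-\theta,\qquad q=1+\frac uh.
$$
A row that rises from $\theta$ to $S$ descends by $h+u$ in potential. It can therefore offset the climb of a row block $q$ times as long.

**Theorem 2.** For $1<\theta\le\theta^*$ and $N\ge1$, with constants depending on $P$ and $\theta$,
$$
\mathcal C-R_N^{\rm w}(\theta)\asymp\begin{cases}q^{-N},&\theta<\theta^*,\\ N^{-2},&\theta=\theta^*.\end{cases}
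$$

**Theorem 3.** For $1<\theta\le\theta^*$ and $T\ge1$, with constants depending only on $P$,
$$
\mathcal C-R_T^{\rm it}(\theta)\asymp\frac1{(\theta^*-\theta)T+T^{2/3}}.
$$

**Remark 5.** The constructions below have width two and attain the orders in both theorems at once. For fixed $\theta<\theta^*$, gap $\Delta$ takes $\log_q(1/\Delta)+O(1)$ row blocks and $O(1/\Delta)$ iterations. So any fixed exponent below $E(\theta^*)$ is available with the same order of iterations as power allocation. Since $E$ is convex, $E(\theta^*)-E(\theta)\asymp\theta^*-\theta$, which gives the form of Theorem 3 in the abstract.

Both proofs use the function
$$
D(x)=\frac xS-1-\ln\frac xS\ge0.
$$
Direct substitution gives
$$
-U(x)=u+\left(\frac S\theta-1\right)\left(\frac xS-1\right)+D(x).\tag{14}
$$

### A. Constructions

*1) Geometric weights.* Let $\theta<\theta^*$. Take
$$
\mu_r=\frac{q^{r-1}(q-1)}{q^N-1},\qquad b_r=S,
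$$
so that (7) holds with equality. The sum $Z=\sum_r\sqrt{\mu_r}$ satisfies
$$
Z^2=\frac{q-1}{q^N-1}\cdot\frac{(q^{N/2}-1)^2}{(\sqrt q-1)^2}\le\frac{\sqrt q+1}{\sqrt q-1}.
$$
For $\ell>0$, choose $k_r=\lceil\ell\sqrt{\mu_r}/Z\rceil$. Lemma 3 gives a path with at most $1+N+\ell$ steps and
$$
\mathcal C-V\le\frac{h(q-1)}{2(q^N-1)}+\frac{\mathcal C^2}{\ell}\cdot\frac{\sqrt q+1}{\sqrt q-1}.\tag{15}
$$

*2) Tapered weights.* Let $\theta=\theta^*$, so that $u=0$. Put $f_r=\min\{r,N+1-r\}$, take $\mu_r$ proportional to $f_r^2$, and set $\mu_{N+1}=0$. Then $\mu_r\asymp f_r^2/N^3$. Define $b_r\ge\theta$ by
$$
U(b_r)=h\,(1-\mu_{r+1}/\mu_r),\qquad r\in[N].
$$
Condition (7) holds, $\Phi(b)=h\mu_1$, and $|U(b_r)|\le3h/f_r$.

Since $U$ is concave with $U(\theta)=h$ and $U(S)=0$, we have $|U(x)|\ge h|x-S|/(S-\theta)$ for $x\ge\theta$. Hence $|b_r-S|\le3S/f_r$. The bound $D(x)\le(x-S)^2/(xS)$ now gives $\langle D(b)\rangle\lesssim N^{-2}$. Averaging (14) yields
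$$
0\le1-\frac{\langle b\rangle}{S}=\frac{h\mu_1+\langle D(b)\rangle}{S/\theta-1}\lesssim N^{-2}.
$$
Thus $\langle b\rangle\le S$, and
$$
2\mathcal C-\langle\ln b\rangle=1-\langle b\rangle/S+\langle D(b)\rangle\lesssim N^{-2}.
$$
Since $b_r\le4S$, Lemma 3 with $k_r=N^2$ gives a path with at most $N^3+1$ steps and
$$
\mathcal C-V\lesssim N^{-2}.\tag{16}
$$

*Proof of the upper bounds in Theorems 2 and 3.* For Theorem 2, apply Lemma 1 to (15) with $\ell\to\infty$, and to (16).

For Theorem 3 we may assume $T\ge6$, since the gap is at most $\mathcal C$. The value of a path is non-increasing in $\theta$. Hence (16), with $N=\lfloor(T-2)^{1/3}\rfloor$, gives a gap $\lesssim T^{-2/3}$ for every $\theta\le\theta^*$.

It remains to obtain a gap $\lesssim1/((\theta^*-\theta)T)$ for $\theta<\theta^*$. By the same monotonicity, we may assume $\theta\ge\theta_0:=(1+\theta^*)/2$. Then $h\asymp1$ and $q-1\asymp\theta^*-\theta$. Use (15) with $N=\lfloor T/3\rfloor$ and $\ell=T/3$. The first term is at most $h/(2N)$, and the path has at most $T-1$ steps. ∎

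### B. Converse bounds

The next lemma limits the total weight of the rows that can be climbing at one time.

**Lemma 4.** Consider a path with value $\mathcal C-\Delta$.

1. We have $\sum_ke_k+\langle D(b)\rangle\le2\Delta$. The rows with $b_r<\theta$ have total weight at most $2\Delta/D(\theta^*)$.
2. Let $z$ lie on the polygon. Let $I$ be a set of rows of total weight $m$, with $z_r\ge\theta$ for all $r\in I$. Then
$$
\sum_{r\notin I}\mu_rU(z_r)\le um+2S\sqrt{m\Delta}+2S\Delta.\tag{17}
$$

*Proof.* Since $\langle b\rangle\le S$, we have $\langle\ln b\rangle\le2\mathcal C-\langle D(b)\rangle$. Part 1 follows from (5) and the fact that $D$ decreases on $[1,S]$. Similarly, (6) gives
$$
\Phi(z)\le2\Delta-\langle D(b)\rangle.
$$
For $x\ge S$ we have $D(x)\ge\frac12\ln^2(x/S)$. Hence $x/S-1\le\sqrt{2D(x)}+D(x)$ for all $x>0$. Also, $-U(z_r)\le-U(b_r)$ for $r\in I$. By (14) and the Cauchy–Schwarz inequality,
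$$
-\sum_{r\in I}\mu_rU(z_r)\le um+\left(\frac S\theta-1\right)\left(\sqrt{2m\langle D(b)\rangle}+\langle D(b)\rangle\right)+\langle D(b)\rangle.
$$
Add the two displayed inequalities and use $\langle D(b)\rangle\le2\Delta$. ∎

By Lemma 1, it suffices to prove the lower bounds for the gap $\Delta=\mathcal C-V$ of a path.

*Proof of the lower bound in Theorem 2.* List the rows with $b_r\ge\theta$ in the order in which they reach $\theta$ along the polygon, breaking ties arbitrarily. Let $m_j$ be the weight of the first $j$ of them, with $m_0=0$.

Apply (17) at the point where the $j$th row reaches $\theta$, with $I$ consisting of the first $j-1$ rows. All rows outside $I$ have $z_r\in[1,\theta]$, and so $U(z_r)\ge0$. Therefore
$$
h(m_j-m_{j-1})\le um_{j-1}+2S\sqrt{m_{j-1}\Delta}+2S\Delta.
$$
With $\kappa=\max\{S/h,\sqrt{2S/h}\}$, this implies $\sqrt{m_j}\le\sqrt{qm_{j-1}}+\kappa\sqrt\Delta$. Iterating at most $N$ times and using part 1 of Lemma 4, we obtain
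$$
1-\frac{2\Delta}{D(\theta^*)}\le\kappa^2\Delta\Big(\sum_{j=0}^{N-1}q^{j/2}\Big)^2.
$$
The squared sum has order $q^N$ if $q>1$, and equals $N^2$ if $q=1$. ∎

*Proof of the lower bound in Theorem 3.* Consider a path with $T$ steps. The first term in (3) and the concavity of $1-e^{-d}$ give
$$
2V\le T\big(1-e^{-\langle\ln b\rangle/T}\big)\le T\big(1-e^{-2\mathcal C/T}\big).
$$
Thus $2\Delta\ge Tg(2\mathcal C/T)\gtrsim1/T$. This proves the claim for $\theta\le\theta_0$.

Now let $\theta\ge\theta_0$, and put $\eta=\frac13\ln\theta_0$. Measure the progress of a row by
$$
H(x)=\min\{1,\ \max\{0,\ (\ln x-\eta)/\eta\}\}.
$$
Fix a step $k$ and write $d_r=\ln(x_r^k/x_r^{k-1})$. If $d_r>\eta$, the increase of $H$ in row $r$ is at most $1\le g(d_r)/g(\eta)$.

If $d_r\le\eta$, the increase is at most $d_r/\eta\lesssim\sqrt{g(d_r)}$. It is non-zero only if $x_r^k\in[e^\eta,\theta_0]$, and in that case
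$$
U(x_r^k)\ge\eta-(e^\eta-1)/\theta_0>0.
$$
Apply (17) with $z=x^k$ and $I=\{r:x_r^k>\theta\}$. Since $\Delta\le\mathcal C$, the rows with $d_r\le\eta$ and a non-zero increase have total weight $\lesssim u+\sqrt\Delta$. By Cauchy–Schwarz,
$$
\langle H(x^k)\rangle-\langle H(x^{k-1})\rangle\lesssim\sqrt{(u+\sqrt\Delta)\,e_k}+e_k.
$$
Lemma 4 gives $\sum_ke_k\le2\Delta$ and $\langle H(b)\rangle\ge1-2\Delta/D(\theta^*)$. Summing over $k$ and using Cauchy–Schwarz again, we find
$$
1\lesssim\sqrt{(u+\sqrt\Delta)\,T\Delta}+\Delta.
$$
At least one of $uT\Delta$, $T\Delta^{3/2}$ and $\Delta$ is therefore $\gtrsim1$. Each alternative implies $\Delta(uT+T^{2/3})\gtrsim1$. ∎

## VI. A decoder that reaches the error floor

All the constructions above give matrices satisfying (4). We now show directly, without assuming state evolution, that the resulting codes can be decoded.

**Proposition 1.** Fix a base matrix with rational weights that satisfies (4) for $(R,\theta)$. Let $L,M\to\infty$ with $(L\ln M)/n\to R$. There is a decoder, using a bounded number of products with $A$ and $A^\top$, whose fraction of wrong sections is at most $M^{-E(\theta)}$ with probability tending to one. The probability is over $A$ and the noise, for any message.

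**Remark 6.** No relation between $L$ and $M$ is needed. If $L<M^{E(\theta)}$, the whole message is recovered. The decoder combines successive decoding, in the spirit of [2], with iterative hard thresholding [17].

*Proof.* Constants may depend on the base matrix, $R$ and $\theta$. Multiply the channel output by $\sqrt{L/n}$ to obtain $y=B\beta+w$. The entries of $B$ have variances $W_{rc}/n$, and those of $w$ have variance $L/n$. The matrix $\Gamma=\mathbb E\,B^\top B$ is diagonal, with entries $\langle W_c\rangle$ in block $c$.

Each round of the decoder computes a statistic $s$ and selects its largest entry in each section. We compare $s$ with an ideal statistic $s^*$. Fix a small $\delta>0$, and call a section *safe* if its true entry in $s^*$ exceeds all its other entries by $\delta$. A safe section can be decoded wrongly only if $|s_j-s_j^*|\ge\delta/2$ for one of its indices $j$.

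*1) Restricted isometry.* With probability tending to one, every set $J$ of at most $3L$ columns satisfies
$$
\|(B^\top B-\Gamma)_{JJ}\|^2\lesssim\sqrt{|J|/L},\qquad\text{and hence}\quad\|B_J\|\lesssim1.\tag{18}
$$
This follows from the standard net argument [18]. For a fixed unit vector $v$, the entries of $Bv$ are independent centred Gaussians with variances $\lesssim1/n$. Bernstein's inequality gives
$$
\big|\|Bv\|^2-v^\top\Gamma v\big|\lesssim\sqrt{\tau/n}+\tau/n
$$
with probability at least $1-2e^{-\tau}$. For sets of size $j$, take $\tau=3j\ln(eML/j)$, so that $\tau/n\lesssim\sqrt{j/L}$. There are at most $(eML/j)^j$ such sets, and the unit sphere of each has a $1/4$-net of size at most $9^j$. The total failure probability is at most $2\sum_{j\le3L}9^j(eML/j)^{-2j}\to0$.

*2) Successive decoding.* Write $B_c$ and $\beta_c$ for the parts in column block $c$. Let $Q_k$ be diagonal, with entries $1/x_r^k$ in row block $r$. For $k=K,\dots,1$, decode block $k$ from
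$$
s=B_k^\top Q_k\Big(y-\sum_{c>k}B_c\hat\beta_c\Big).
$$
The ideal statistic is $s^*=B_k^\top Q_kz$, where $z=w+\sum_{c\le k}B_c\beta_c$. The entries of $z$ are independent, with law $\mathcal N(0,x_r^kL/n)$ in row block $r$. With $r(i)$ denoting the block of row $i$,
$$
\hat F:=\frac1L\sum_iW_{r(i)k}\big(z_i/x_{r(i)}^k\big)^2\ \longrightarrow\ F:=\langle W_k/x^k\rangle
$$
in probability.

Given $z$, an entry of $s^*$ for a column not in the message has law $\mathcal N(0,\hat FL/n)$. For a column $j$ in the message, $\mathbb E[B_{ij}\mid z]=W_{r(i)k}z_i/(Lx_{r(i)}^k)$. Its entry of $s^*$ is thus conditionally Gaussian, with mean $\hat F$ and variance at most $\hat FL/n$.

By (4), we may take $4\delta<F-\sqrt{2FR}$. Recall that $L/n\sim R/\ln M$. For some $\alpha>0$, when $\hat F$ is close to $F$, each false entry exceeds $\sqrt{2FR}+\delta$ with conditional probability at most $M^{-1-2\alpha}$. The true entry falls below $F-2\delta$ with conditional probability at most $M^{-2\alpha}$. By Markov's inequality, with probability tending to one at most $LM^{-\alpha}$ sections of the block are unsafe.

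Suppose that the earlier rounds made $\epsilon L$ errors. Form $J$ by choosing one index with $|s_j-s_j^*|\ge\delta/2$ from each safe section that is now decoded wrongly. By (18) and $\|Q_k\|\le1$,
$$
\frac{|J|\delta^2}{4}\le\|B_J\|^2\,\Big\|\sum_{c>k}B_c(\hat\beta_c-\beta_c)\Big\|^2\lesssim\epsilon L.
$$
After all $K$ rounds, the fraction of errors is therefore $\lesssim M^{-\alpha}$.

*3) Refinement.* Repeatedly decode all sections from
$$
s=\Gamma\hat\beta+B^\top(y-B\hat\beta).
$$
The ideal statistic $s^*=\Gamma\beta+B^\top w$ is the same in every round, and $s-s^*=(\Gamma-B^\top B)(\hat\beta-\beta)$.

Given $w$, the entries of $B^\top w$ in block $c$ are independent with law $\mathcal N(0,\langle W_c\rangle\|w\|^2/n)$. A section of that block is therefore unsafe with conditional probability $p_M(\gamma)$, where
$$
\gamma\longrightarrow\frac{(\langle W_c\rangle-\delta)^2}{2R\langle W_c\rangle}
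$$
in probability. By (4), this limit exceeds $\theta$ when $\delta$ is small. By (2) and Markov's inequality, there is $\alpha'>E(\theta)$ such that at most $LM^{-\alpha'}$ sections are unsafe, with probability tending to one.

Suppose that $\hat\beta$ has $\epsilon L$ errors, and that the next round errs on $\epsilon'L$ safe sections. Form $J$ as before, and apply (18) to its union with the support of $\hat\beta-\beta$. This gives
$$
\epsilon'\lesssim\epsilon\sqrt{\epsilon'+2\epsilon}.
$$
It follows first that $\epsilon'\lesssim\epsilon$, and then that $\epsilon'\lesssim\epsilon^{3/2}$. Each round thus replaces $\epsilon$ by at most $M^{-\alpha'}+O(\epsilon^{3/2})$. After a bounded number of rounds, the fraction of errors is $O(M^{-\alpha'})=o(M^{-E(\theta)})$. ∎

## VII. Numerical examples

Take $P=15$, so that $\mathcal C=2$ bits, as in the simulations of [7]. Then $\theta^*\approx5.41$ and $E(\theta^*)\approx1.705$. The floor $M^{-1}$ corresponds to $\theta=4$, for which $q\approx2.536$. The table lists limiting rates in bits, computed from (9), Corollary 1, and (15) with $\ell\to\infty$.

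| Design | $N=1$ | $N=2$ | $N=4$ | $N=8$ |
|---|---|---|---|---|
| Equal blocks, equal power (optimal) | 0.676 | 1.467 | 1.752 | 1.880 |
| Equal blocks, floor $M^{-E(\theta^*)}$ (optimal) | 1.370 | 1.685 | 1.843 | 1.921 |
| Equal blocks, floor $M^{-1}$ (optimal) | 1.541 | 1.771 | 1.885 | 1.943 |
| Geometric blocks, floor $M^{-1}$ (achievable) | 1.541 | 1.870 | 1.983 | 1.9996 |

The $(6,32)$ matrix simulated in [7] has 37 row blocks, and its asymptotic threshold (10) is 1.274 bits. Equal-power matrices with two row blocks already exceed this, and the equal-power optimum with 37 row blocks is 1.975 bits.

These values are limits as $M\to\infty$, and they should not be read as predictions for moderate $M$. For example, the $(6,32)$ matrix decodes at 1.5 bits when $M=512$ [7]. The optimal base matrix at a given finite section size is not determined here.
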